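\documentclass[onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}[1]{\mathbb{P}\left[#1\right]}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\Sw}{\mathcal{S}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\conv}{conv}

\title{Prediction with Few Switches\\ and an Optimization Oracle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A forecaster that is given a list of $N$ actions in $\R^d$, each of $\ell_1$
norm at most $m$, can achieve regret $O(m\sqrt{n\log N})$ in $n$ rounds while
changing its action $O(\sqrt{n\log N})$ times. If the actions are binary vectors,
an optimization oracle can replace the list. We prove that for real vectors it
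cannot. With $d$ and $N$ polynomial in $n$, every oracle-based forecaster with
this regret needs $\Omega(n/\log n)$ switches in the worst case, even if it calls
the oracle $e^{n/4}$ times. Without the limit on switches, polynomially many
calls suffice. For actions satisfying $\|v\|_1\le m$ and $\|v\|_2^2\le m$, we
show that the minimax regret with $s$ switches and polynomially many calls is
$m\sqrt n+\min\{mn/\sqrt s,\ n\sqrt{md}/s\}$, up to logarithmic factors,
whenever $m\ge\sqrt d$ or $s\le\sqrt d$.
\end{abstract}

\begin{IEEEkeywords}
Online linear optimization, Limited switching, Oracle complexity, Lower bounds
\end{IEEEkeywords}

\section{Preliminaries}

This paper concerns online linear optimization over a finite set
$\Sw\subset\R^d$ of {\sl actions}; see \cite{CL06} for background. In each of $n$
rounds a {\sl forecaster} picks $V_t\in\Sw$, possibly at random, then sees a loss
vector $\ell_t\in[0,1]^d$ and pays $V_t^\top\ell_t$. The adversary is
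{\sl oblivious}: both $\Sw$ and the loss vectors are fixed in advance. Writing
$L_t=\ell_1+\dots+\ell_t$ and $L_0=0$, we judge the forecaster by its
{\sl regret} and its {\sl number of switches},
\[
R_n=\sum_{t=1}^n V_t^\top\ell_t-\min_{v\in\Sw}v^\top L_n,
\qquad
C_n=\sum_{t=2}^n\ind\{V_t\ne V_{t-1}\}.
\]

Devroye, Lugosi and Neu~\cite{DLN13} bound both quantities for two forecasters
based on random-walk perturbations. The first attaches a walk to each of the $N$
actions, and so needs a list of them. If the actions have $\ell_1$ norm at most
$m$, it guarantees
\begin{equation}\label{eq:list}
\E R_n=O\big(m\sqrt{n\log N}\big)\qquad\text{and}\qquad
\E C_n=O\big(\sqrt{n\log N}\big).
\end{equation}
The second attaches a walk to each coordinate and needs only an {\sl oracle} that
minimizes linear functions over $\Sw$. It is proposed for linear optimization in
general, but is analyzed, for ease of exposition, when the actions are binary
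vectors of weight $m$. There it makes $\sqrt n$ switches, up to factors
polynomial in $m$ and $\log d$. For binary actions the merits of the two
forecasters can be combined: one oracle call per round is enough for
\eqref{eq:list}, as we recall in Section~\ref{sec:comb}. We ask whether the same
is true of real vectors, when any algorithm and a very large number of calls are
allowed.

To make the comparison fair, we keep the two norm bounds that binary vectors of
weight $m$ satisfy. Throughout, $d\ge2$ is even and $1\le m\le d$. A nonempty
list $\Sw$ of at most $N$ vectors is {\sl admissible} if
\[
\|v\|_1\le m\quad\text{and}\quad\|v\|_2^2\le m\qquad\text{for all }v\in\Sw .
\]
Figure~\ref{fig:protocol} gives the protocol. Only oracle calls are counted, and
all other computation is free. The rule that $V_t$ must have been returned by the
oracle is no restriction. Deleting an action that has not been returned changes
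none of the answers so far, so a forecaster that plays such an action would play
outside some other admissible list (compare \cite[Lemma~4.6]{Agg26}).

\begin{figure}[t]
\centering
\fbox{\begin{minipage}{5.9in}
{\bfseries Known to the forecaster}: $n,d,m,N$ and the number $Q$ of allowed calls.\\
{\bfseries Fixed and hidden}: an admissible list $\Sw$ and
$\ell_1,\dots,\ell_n\in[0,1]^d$.\\
{\bfseries In round $t=1,\dots,n$:}
\begin{enumerate}
\item The forecaster may submit queries $q\in\R^d$, adaptively, up to a total of
$Q$ in the whole game. Each is answered by the first vector in the list that
minimizes $v^\top q$.
\item The forecaster picks $V_t$ among the answers received so far.
\item It observes $\ell_t$ and pays $V_t^\top\ell_t$.
\end{enumerate}
\end{minipage}}
\caption{Online linear optimization with an oracle.}
\label{fig:protocol}
\end{figure}

For $s\in\{1,\dots,n\}$, the quantity we study is
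\[
\Reg(s)=\inf\ \sup_{\Sw,\,\ell_1,\dots,\ell_n}\E R_n ,
\]
where the infimum is over forecasters that satisfy $\E C_n\le s$ for every
admissible list and every loss sequence.

When the actions are known, the cost of limited switching is well understood.
Bounds like \eqref{eq:list} were first obtained by Kalai and Vempala~\cite{KV05}
and by Geulen, V\"ocking and Winkler~\cite{GVW10}. Altschuler and
Talwar~\cite{AT18} determine the rate for every budget $s$, up to logarithmic
factors. For convex losses with unit Lipschitz constant on a set of unit
diameter, Sherman and Koren~\cite{SK21} prove a lower bound of order $n/s$, and
Agarwal, Kale, Singh and Thakurta~\cite{AKST23} an upper bound of
$\widetilde O(\sqrt n+\sqrt d\,n/s)$. Against an adaptive adversary, Chen, Yu,
Lawrence and Karbasi~\cite{CYLK20} show that the rate is $n/\sqrt s$, which is
attained by grouping the rounds into $s$ batches. These lower bounds do not
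depend on how the actions are accessed.

Lower bounds that do depend on oracle access concern the regret alone. Hazan and
Koren~\cite{HK16} treat experts with no linear structure. Weibel, Gaillard,
Koolen and Taylor~\cite{WGKT26}, Sinha~\cite{Sin26} and Aggarwal~\cite{Agg26}
treat forecasters that make few linear optimization calls per round. In the
latter setting the obstruction disappears once polynomially many calls are
allowed, since projections can then be approximated.

We show that the obstruction to rare switching survives exponentially many calls,
and exact projections as well. In high dimension no oracle-based forecaster
improves on batching by more than a logarithmic factor, although the adversary is
oblivious and there are only $2d$ actions. To our knowledge this is the first
separation between the oracle complexity of small regret and that of small regret
with few switches.

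\section{The construction}

Write $d=2D$. Our actions have the form $(x,-x)$ with $x\in\R^D$, and our loss
vectors have the form $\frac12(\one-g,\one+g)$ with $g\in[-1,1]^D$. The loss is
then $-g^\top x$. Likewise, a query $(q',q'')$ asks for the first maximizer of
$g^\top x$, where $g=q''-q'$. In the lower bound we therefore identify an action
with $x$ and a query with $g$, and we speak of {\sl gains} in place of losses.

The instance is random and depends on positive integers $k,b,\lambda$ with
$k\le D$ and $kb\lambda\le n$. Time is cut into $k$ {\sl phases}, and each phase
into $b$ {\sl blocks} of $\lambda$ rounds. Any remaining rounds have gain vector
zero. They are counted as part of phase $k$, but of no block. Set
\[
\tau=\frac{m}{3\sqrt k}\qquad\text{and}\qquad
\rho=\frac{m}{3\sqrt{\max\{k,m\}}}\,.
\]
The instance is defined in Figure~\ref{fig:instance}, where $e_1,\dots,e_D$ are
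the standard basis vectors.

\begin{figure}[t]
\centering
\fbox{\begin{minipage}{5.9in}
\begin{enumerate}
\item Draw $h_1,\dots,h_k\in\{-1,1\}^D$ and $\xi_{j,a}\in\{-1,1\}$, for $j\le k$
and $a\le b$, uniformly and independently.
\item In every round of block $a$ of phase $j$, the gain vector is $\xi_{j,a}h_j$.
\item Let $\Xi_j=\sum_{a}\xi_{j,a}$. Starting from $x_0=0$, define for
$j=1,\dots,k$
\[
x_j^{\pm}=\Big(1-\frac1k\Big)x_{j-1}\pm\frac{\tau}{D}\,h_j,
\qquad
x_j=\begin{cases}x_j^+&\text{if }\Xi_j\ge0,\\ x_j^-&\text{if }\Xi_j<0.\end{cases}
\]
\item List the {\sl decoys} $\pm\rho e_1,\dots,\pm\rho e_D$, followed by
$x_1^+,x_1^-,\dots,x_k^+,x_k^-$.
\end{enumerate}
\end{minipage}}
\caption{The random instance.}
\label{fig:instance}
\end{figure}

The idea is as follows. The action $x_k$ is on the winning side of every phase,
so a forecaster that has the list can treat the whole game as one problem. With
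an oracle, however, the chain $x_1,x_2,\dots$ is uncovered one link at a time. If
a query $g$ with $\|g\|_\infty=1$ is chosen without knowledge of $h_j$, the new
term in $x_j^\pm$ contributes only about $\tau/\sqrt D$ to its value. The factor
$1-1/k$ puts the old term at least $\rho/k$ below the better of $x_{j-1}$ and the
best decoy. When $\rho/k$ is well above $\tau/\sqrt D$, the oracle does not return
$x_j^\pm$ before phase $j$. The decoys themselves gain at most $\rho\le\tau$ per
round. The forecaster thus faces $k$ separate games, each with $n/k$ rounds and,
on average, $s/k$ switches. Each game costs a regret of order $\tau n/s$, for a
total of order $mn\sqrt k/s$.

Masking each link of a random chain by the earlier links goes back to
Nemirovski's lower bound for parallel optimization~\cite{Nem94}. A small ball
serves as a decoy in \cite{WGKT26}, and blocks of repeated random losses are the
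usual way to penalize rare switching \cite{GVW10,AT18}. What is needed here is
that the whole chain fit inside the $\ell_1$ ball of radius $m$, where regret
alone is easy, although its $k$ new terms have total length $m\sqrt k/3$.

\section{Performance bounds}

Our main result is the following lower bound. Logarithms are natural.

\begin{theorem}\label{th:lower}
Let $N\ge2d$ and $Q\ge1$, and define
\[
\Lambda=\log(300n^3Q),\qquad
K=\max\left\{1,\ \left\lfloor\min\left\{\frac{d}{4m\Lambda},
\sqrt{\frac{d}{4\Lambda}}\right\}\right\rfloor\right\}.
\]
Then, for every $s\in\{1,\dots,n\}$,
\[
\Reg(s)\ge\max\left\{\frac{m\sqrt n}{5},\
\frac{mn\sqrt{\min\{K,s\}}}{600\,s}\right\}.
\]
\end{theorem}

For example, take $m=1$, $d=2n^3$, $N=2d$ and $Q=e^{n/4}$. If $n\ge80$, then
$\Lambda\le n/2$ and $K\ge n$, so $\Reg(s)\ge n/(600\sqrt s)$ for all $s$. The
regret in \eqref{eq:list} then requires $\Omega(n/\log n)$ switches. The number
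of switches in \eqref{eq:list} forces a regret of $\Omega(n^{3/4}/\log^{1/4}n)$.

The next theorem gives the corresponding upper bound.

\begin{theorem}\label{th:upper}
If $Q\ge33dn^2$, then for every $s\in\{1,\dots,n\}$,
\[
\Reg(s)\le\min\left\{10mn\sqrt{\frac{\log(d+1)}{s}},\ \
5m\sqrt{n\log(d+1)}+\frac ns\sqrt{md\log N}\right\}.
\]
\end{theorem}

\begin{corollary}\label{cor:rate}
Let $N\ge2d$ and $Q\ge33dn^2$. If $m\ge\sqrt d$ or $s\le\sqrt d$, then
\[
\frac{r}{3400\sqrt\Lambda}\le\Reg(s)\le10\,r\sqrt{\log N},
\qquad\text{where}\quad
r=m\sqrt n+\min\left\{\frac{mn}{\sqrt s},\ \frac{n\sqrt{md}}{s}\right\}.
\]
\end{corollary}
\begin{IEEEproof}
The upper bound follows from $d+1\le N$. For the lower bound, note that
$K\ge\min\{d/m,\sqrt d\}/(8\Lambda)$. Under either hypothesis this gives
$\min\{K,s\}\ge\min\{d/m,s\}/(8\Lambda)$. Now average the two bounds of
Theorem~\ref{th:lower}.
\end{IEEEproof}

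In particular, let $m\ge\sqrt d$ and let $N$ and $Q$ be polynomial in $nd$. Up to
logarithmic factors, $\min\{n,\sqrt{nd/m}\}$ switches are then necessary and
sufficient for a regret of $m\sqrt n$. With the list, $\sqrt n$ suffice.

\medskip\noindent
{\bf Remark.}
When $m<\sqrt d<s$ the two theorems do not match. Apart from logarithms, they
place the coefficient of $mn/s$ between $d^{1/4}$ and $\sqrt{d/m}$. A power of
$d$ is therefore unavoidable in this range too, but we do not know which power.

\medskip
To prove Theorem~\ref{th:lower}, we first check that the list is admissible when
the $h_j$ are nearly orthogonal. Next we show that the oracle is unlikely to
reveal an action before its phase. We then bound the gain of the forecaster by
its number of switches. A forecaster is fixed throughout, and probabilities refer
to both the instance and the forecaster's own randomization.

\subsection{Size of the actions}

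Let $G$ be the event that $|h_i^\top h_j|\le D/k$ for all $i\ne j$.

\begin{lemma}\label{lem:size}
Every listed $x$ satisfies $|h_j^\top x|\le k\tau$ for all $j$. On $G$, it also
satisfies $|h_j^\top x|\le2\tau$, and the list is admissible for every $N\ge2d$.
\end{lemma}
\begin{IEEEproof}
The list has $d+2k\le2d$ entries. For a decoy, $|h_j^\top x|=\rho\le\tau$, and
$v=(x,-x)$ satisfies $\|v\|_1=2\rho\le m$ and $\|v\|_2^2=2\rho^2\le m$.

Any other entry is $x=(\tau/D)\sum_i a_ih_i$ with $|a_i|\le1$, so
$|h_j^\top x|\le k\tau$. On $G$,
\[
|h_j^\top x|\le\frac\tau D\Big(D+(k-1)\frac Dk\Big)\le2\tau,
\qquad
\|x\|_2^2=\frac\tau D\sum_{j=1}^k a_jh_j^\top x\le\frac{2k\tau^2}{D}.
\]
Hence $\|v\|_2^2\le8k\tau^2/d\le m^2/d\le m$ and
$\|v\|_1\le\sqrt d\,\|v\|_2\le m$.
\end{IEEEproof}

\subsection{Bounding the probability of an early discovery}

Let $\X_j$ be the initial part of the list that ends with $x_j^+,x_j^-$. It is
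determined by $h_1,\dots,h_j$ and the signs of phases $1,\dots,j-1$. In the
{\sl restricted game}, the forecaster has the same random bits and sees the same
gain vectors as in the true game, but its queries in phase $j$ are answered by
the first maximizer in $\X_j$. Let $\Gamma$ be the event that $G$ holds and that
the two games have the same queries, answers and actions.

\begin{lemma}\label{lem:hide}
If $k\le\min\{K,n\}$, then $\PP{\Gamma^c}\le1/(100n)$. If $k=1$, then
$\PP{\Gamma^c}=0$.
\end{lemma}
\begin{IEEEproof}
For $k=1$ the two games are identical and $G$ always holds. Let $k\ge2$. Then
$K\ge2$, and the definition of $K$ gives
\begin{equation}\label{eq:exponent}
\frac{D}{2k^2}\ge\frac{\rho^2D}{2k^2\tau^2}=\frac{d}{4k\max\{k,m\}}\ge\Lambda .
\end{equation}
Call a query $g$ made in phase $j$ of the restricted game {\sl lucky} if, for some
$i>j$,
\begin{equation}\label{eq:lucky}
|g^\top h_i|>\frac{\rho D}{k\tau}\,\|g\|_\infty .
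\end{equation}

Suppose that $g$ is not lucky, and let $\mu=\max_{x\in\X_j}g^\top x$. The decoys
give $\mu\ge\rho\|g\|_\infty$. If $i>j$ and $g^\top x_{i-1}\le\mu$, then
\[
g^\top x_i^\pm\le\Big(1-\frac1k\Big)g^\top x_{i-1}+\frac\tau D|g^\top h_i|
\le\Big(1-\frac1k\Big)\mu+\frac{\rho\|g\|_\infty}{k}\le\mu .
\]
Since $x_j\in\X_j$, induction on $i$ shows that $\mu$ is the maximum over the
whole list. Ties go to the earlier entry, so both oracles give the same answer to
$g$. By induction on the steps of the game, the two games coincide if the
restricted game contains no lucky query.

Fix $i\ge2$. The course of the restricted game in phases $1,\dots,i-1$ is
independent of $h_i$, and it contains at most $Q$ queries. Condition on it. Since
$\|g\|_2^2\le D\|g\|_\infty^2$, Hoeffding's inequality and \eqref{eq:exponent}
show that each of these queries satisfies \eqref{eq:lucky} with probability at
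most
\[
2\exp\Big(-\frac{\rho^2D}{2k^2\tau^2}\Big)\le2e^{-\Lambda}.
\]
In the same way, $\PP{|h_i^\top h_j|>D/k}\le2e^{-D/(2k^2)}\le2e^{-\Lambda}$ for
$i\ne j$. The union bound yields
\[
\PP{\Gamma^c}\le(k-1)(2Q+k)e^{-\Lambda}\le3n^2Qe^{-\Lambda}=\frac1{100n}.
\]
\end{IEEEproof}

\subsection{Gain and number of switches}

Let $U$ be the total gain of the forecaster in the true game, and let $W$ be the
total gain of $x_k$. Thus $R_n\ge W-U$. Let $Y_{j,a}$ be the action played in the
restricted game in the first round of block $a$ of phase $j$, and define
\[
M=\lambda\sum_{j=1}^k\sum_{a=1}^b\xi_{j,a}\,h_j^\top Y_{j,a},
\qquad
\Delta=\tau\lambda k\sqrt b .
\]

\begin{lemma}\label{lem:gain}
We have $\E M=0$ and
\[
\E W\ge\frac{1-(1-1/k)^k}{\sqrt2}\,\Delta\ge0.44\,\Delta .
\]
Moreover, $U\le M+4\tau\lambda C_n$ on $\Gamma$.
\end{lemma}
\begin{IEEEproof}
The list $\X_j$ contains both $x_j^+$ and $x_j^-$, in a fixed order, and does not
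depend on the signs of phase $j$. Hence $Y_{j,a}$ is a function of
$h_1,\dots,h_j$, the signs of the earlier blocks and the forecaster's random
bits. The sign $\xi_{j,a}$ is independent of all these, so $\E M=0$.

Let $\varepsilon_i=1$ if $\Xi_i\ge0$ and $\varepsilon_i=-1$ otherwise. With the
convention $0^0=1$,
\[
W=\lambda\sum_{j=1}^k\Xi_j\,h_j^\top x_k
=\frac{\lambda\tau}{D}\sum_{i,j}\Big(1-\frac1k\Big)^{k-i}
\varepsilon_i\,\Xi_j\,h_i^\top h_j .
\]
The terms with $i\ne j$ have mean zero, since $\Xi_j$ is centered and independent
of the other factors. Therefore
\[
\E W=\lambda\tau\,\E|\Xi_1|\sum_{i=1}^k\Big(1-\frac1k\Big)^{k-i}
=\lambda\tau k\Big(1-\Big(1-\frac1k\Big)^k\Big)\E|\Xi_1| .
\]
The bound on $\E W$ follows from Khintchine's inequality $\E|\Xi_1|\ge\sqrt{b/2}$
(see \cite{Sza76}) and from $(1-1/e)/\sqrt2>0.44$.

On $\Gamma$, a block in which the action does not change contributes equally to
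$U$ and $M$. By Lemma~\ref{lem:size}, the contributions of any other block differ
by at most $4\tau\lambda$. There are at most $C_n$ such blocks.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:lower}]
First take $k=1$, $b=n$ and $\lambda=1$. Then $\Gamma$ always holds and $U=M$.
Lemma~\ref{lem:gain} gives $\E R_n\ge(m/3)\sqrt{n/2}\ge m\sqrt n/5$, which proves
the first bound.

For the second, take $k=\min\{K,s\}$ and $b=\lceil256s^2/k^2\rceil$. Note that
$k\le K\le D$. Since $k\le s$,
\begin{equation}\label{eq:kb}
16s\le k\sqrt b\le\sqrt{257}\,s .
\end{equation}
If $kb>n$, then $\sqrt k/s<\sqrt{257/n}$, and the second bound is smaller than the
first. We may thus assume that $kb\le n$, and we set
$\lambda=\lfloor n/(kb)\rfloor\ge n/(2kb)$.

By Lemma~\ref{lem:size}, each of $|U|$, $|W|$ and $|M|$ is at most
$kb\lambda\cdot k\tau=k\sqrt b\,\Delta\le n\Delta$. We claim that, for every
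outcome,
\[
R_n\ind_G\ge W-M-4\tau\lambda C_n\ind_G-2n\Delta\,\ind_{\Gamma^c}.
\]
On $\Gamma$ this follows from Lemma~\ref{lem:gain}. On $G\setminus\Gamma$ it
follows from $U-M\le2n\Delta$, and outside $G$ from $W-M\le2n\Delta$.

The event $G$ depends only on the instance, and every instance in $G$ is
admissible. Hence $\E[C_n\ind_G]\le s$. Also, $4\tau\lambda s\le\Delta/4$ by
\eqref{eq:kb}. Taking expectations and using Lemmas~\ref{lem:hide}
and~\ref{lem:gain}, we obtain
\[
\E[R_n\ind_G]\ge(0.44-0.25-0.02)\,\Delta\ge\frac\Delta6
\ge\frac{mn}{36\sqrt{kb}}\ge\frac{mn\sqrt k}{600\,s},
\]
where the last step uses \eqref{eq:kb} again. Consequently, the expected regret
is at least this large on some fixed instance in $G$.
\end{IEEEproof}

\medskip\noindent
{\bf Remark.}
The theorem remains true for a stronger oracle, which also accepts any
differentiable, strictly convex $f:\R^d\to\R$ and returns its minimizer over
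$\conv\Sw$. The forecaster may then play any convex combination of the answers.
To see this, let the restricted oracle in phase $j$ return the minimizer $p$ over
the convex hull of the actions in $\X_j$. Call the query lucky if the linear
query $\nabla f(p)$ is lucky. This vector is independent of $h_{j+1},\dots,h_k$,
so the probability bound in Lemma~\ref{lem:hide} is unchanged. If the query is not
lucky, then $v^\top\nabla f(p)$ has the same minimum over both lists, and so $p$
satisfies the first-order optimality condition over $\conv\Sw$. The bounds of
Lemma~\ref{lem:size} extend to convex combinations, and the rest of the proof is
the same. Exact Euclidean projections, in particular, do not help.

\subsection{A matching forecaster}

We return to losses and to vectors in $\R^d$. The forecaster for
Theorem~\ref{th:upper} is assembled from known parts. As in \cite{SK21}, a
regularizer controls the regret while a perturbation controls the switches.
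Consecutive perturbations are coupled by the reflection rule of \cite{KV05}. The
regularizer is a symmetrized entropy, similar to that of \cite{GHS20}. With
$\beta=m/d$ and $\eta=\sqrt{\log(d+1)/n}$, let
\[
\Psi(y)=\sum_{i=1}^d\left((|y_i|+\beta)\log\Big(1+\frac{|y_i|}\beta\Big)-|y_i|\right),
\qquad
F_\theta(y)=\theta^\top y+\frac{\Psi(y)}\eta .
\]
Let $\widehat y(\theta)$ be the result of $32dn$ Frank--Wolfe steps for minimizing
$F_\theta$ over $\conv\Sw$, started at the answer to the query $\theta$. Each step
makes one call, and $\widehat y(\theta)$ is an explicit convex combination of the
answers.

Fix $\sigma>0$ and let $\varphi_t$ be the density of
$\mathcal N(L_{t-1},\sigma^2I)$. The forecaster draws $\Theta_1$ from $\varphi_1$
and proceeds as follows in round $t$.
\begin{enumerate}
\item If $t=1$ or $\Theta_t\ne\Theta_{t-1}$, it computes $\widehat y(\Theta_t)$ and
draws $V_t$ according to the weights of this convex combination. Otherwise
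$V_t=V_{t-1}$.
\item After seeing $\ell_t$, it sets $\Theta_{t+1}=\Theta_t$ with probability
$\min\{1,\varphi_{t+1}(\Theta_t)/\varphi_t(\Theta_t)\}$. Otherwise
$\Theta_{t+1}=L_{t-1}+L_t-\Theta_t$.
\end{enumerate}
For $\sigma=0$ we simply take $\Theta_t=L_{t-1}$. In either case there are at most
$n(32dn+1)\le33dn^2$ calls.

\begin{lemma}\label{lem:upper}
For every $\sigma\ge0$, every admissible list and every loss sequence,
\[
\E R_n\le5m\sqrt{n\log(d+1)}+\sigma\sqrt{2m\log N}.
\]
If $\sigma>0$, then also $\E C_n\le n\sqrt d/(2\sigma)$.
\end{lemma}

The proof uses standard arguments and is given in the appendix.

\begin{IEEEproof}[Proof of Theorem~\ref{th:upper}]
The choice $\sigma=n\sqrt d/(2s)$ gives the second bound. For the first, cut the
rounds into $s$ batches of length at most $\lceil n/s\rceil\le2n/s$. Run the
forecaster with horizon $s$ and $\sigma=0$ on the sums of the loss vectors over
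the batches, each divided by $\lceil n/s\rceil$. It switches fewer than $s$
times, and its expected regret is at most $(2n/s)\cdot5m\sqrt{s\log(d+1)}$.
\end{IEEEproof}

\section{Online combinatorial optimization}
\label{sec:comb}

In this section we verify that nothing like Theorem~\ref{th:lower} holds for
admissible lists of binary vectors. The statement is included for comparison. Its
proof is a short form of the Gaussian shift argument of \cite{DLN13}, and a
regret of order $m\sqrt{n\log N}$ for Gaussian perturbations is due to Cohen and
Hazan~\cite{CH15}.

\begin{theorem}\label{th:binary}
Let $\Sw\subset\{0,1\}^d$ be admissible, $N\ge2$ and $s>0$. Put
$w=\sqrt{2m\log N}$ and $\sigma=nw/s$. Draw $Z\sim\mathcal N(0,\sigma^2I)$ once,
and let $V_t$ be the answer to the query $L_{t-1}+Z$. Then
\[
\E C_n\le s\qquad\text{and}\qquad\E R_n\le\frac{2mn\log N}{s}+ms .
\]
In particular, $s=\sqrt{n\log N}$ gives \eqref{eq:list} with one call per round.
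\end{theorem}
\begin{IEEEproof}
Fix $L\in\R^d$, $c>0$ and $\ell\in[0,c]^d$. For each distinct $v\in\Sw$, let $A_v$
be the set of $z$ for which $v$ is the unique minimizer of $u^\top(L+z)$ over
$\Sw$. These sets partition $\R^d$ up to a null set. For binary $u$ and $v$,
inspection of each coordinate shows that
\begin{equation}\label{eq:binary}
(u-v)^\top(\ell-cv)\ge0,
\end{equation}
and the same holds with $0$ in place of $\ell$. Hence $z+cv\in A_v$ implies both
$z\in A_v$ and $z+\ell\in A_v$. The probability that $L+Z$ and $L+\ell+Z$ have the
same minimizer is therefore at least
\[
\sum_v\PP{Z+cv\in A_v}
=\sum_v\E\left[\ind\{Z\in A_v\}
\exp\Big(\frac{c\,v^\top Z}{\sigma^2}-\frac{c^2\|v\|_2^2}{2\sigma^2}\Big)\right]
\ge1-\frac{cw}\sigma-\frac{c^2m}{2\sigma^2}.
\]
Here we used $e^x\ge1+x$ and the Gaussian maximal inequality
$\E\max_v(-v^\top Z)\le\sigma w$. Split $\ell_t$ into $J$ equal parts, apply this
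bound to each part with $c=1/J$, and let $J\to\infty$. We get
$\PP{V_{t+1}\ne V_t}\le w/\sigma=s/n$, and so $\E C_n\le s$. The be-the-leader
inequality \eqref{eq:btl} of the appendix, with $f_0(u)=u^\top Z$, then gives
\[
\E R_n\le\sigma w+m\sum_{t=1}^n\PP{V_{t+1}\ne V_t}\le\frac{nw^2}{s}+ms .
\]
\end{IEEEproof}

The binary assumption enters only through \eqref{eq:binary}.
Theorem~\ref{th:lower} shows that it cannot be replaced by the two norm bounds it
implies, whatever forecaster is used. Our example has entries of both signs. A
translation makes them nonnegative without changing the game, but $m$ then bounds
the radius of the set and no longer the norms of the actions. We leave open
whether \eqref{eq:list} can be attained with an oracle for all nonnegative actions
of $\ell_1$ norm at most $m$.

\appendix

\begin{IEEEproof}[Proof of Lemma~\ref{lem:upper}]
We start with the switches. Let $\sigma>0$ and suppose that $\Theta_t$ has density
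$\varphi_t$. The part of its law that is kept has density
$\min\{\varphi_t,\varphi_{t+1}\}$, and the part that is reflected has density
$(\varphi_t-\varphi_{t+1})_+$. The map $\theta\mapsto L_{t-1}+L_t-\theta$
exchanges $\varphi_t$ and $\varphi_{t+1}$, so it turns the latter density into
$(\varphi_{t+1}-\varphi_t)_+$. Thus $\Theta_{t+1}$ has density $\varphi_{t+1}$.
With $\zeta$ a standard normal variable,
\[
\PP{\Theta_{t+1}\ne\Theta_t}\le\int(\varphi_t-\varphi_{t+1})_+
=\PP{|\zeta|\le\frac{\|\ell_t\|_2}{2\sigma}}\le\frac{\sqrt d}{2\sigma},
\]
which proves the bound on $\E C_n$.

Next we collect the properties of $\Psi$. On the ball $\|y\|_1\le m$ we have
$0\le\Psi(y)\le2m\log(d+1)$. The Hessian of $\Psi$ is diagonal, with entries
$1/(|y_i|+\beta)\le d/m$. On the same ball, the Cauchy--Schwarz inequality gives
\[
\sum_{i=1}^d\frac{u_i^2}{|y_i|+\beta}\ge\frac{\|u\|_1^2}{2m}
\qquad\text{for all }u\in\R^d .
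\]
So $F_\theta$ is $1/(2m\eta)$-strongly convex on $\conv\Sw$ with respect to the
$\ell_1$ norm. Its minimizer $y(\theta)$ over $\conv\Sw$ therefore satisfies
\begin{equation}\label{eq:stable}
\|y(\theta)-y(\theta')\|_1\le2m\eta\,\|\theta-\theta'\|_\infty .
\end{equation}

For a convex function with $H$-Lipschitz gradient on a compact convex set of
Euclidean diameter $\delta$, the error after $J\ge1$ Frank--Wolfe steps is at most
$2H\delta^2/(J+2)$; see \cite[Theorem~1]{Jag13}. Here $H=d/(m\eta)$,
$\delta^2\le4m$ and $J=32dn$, so the error is at most $1/(4\eta n)$. By strong
convexity,
\begin{equation}\label{eq:fw}
\|\widehat y(\theta)-y(\theta)\|_1\le\sqrt{m/n}.
\end{equation}

The be-the-leader inequality \cite[Lemma~3.1]{CL06} states that if $y_t$ minimizes
$f_0(y)+y^\top L_t$ over a set, for $t=0,\dots,n$, then every $v$ in the set
satisfies
\begin{equation}\label{eq:btl}
f_0(y_0)+\sum_{t=1}^n y_t^\top\ell_t\le f_0(v)+v^\top L_n .
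\end{equation}
Let $Z\sim\mathcal N(0,\sigma^2I)$ and let $v$ be a best action in hindsight.
Apply \eqref{eq:btl} on $\conv\Sw$ with $f_0=F_Z$ and $y_t=y(L_t+Z)$. Together
with \eqref{eq:stable}, this gives
\[
\sum_{t=1}^n y(L_{t-1}+Z)^\top\ell_t-v^\top L_n
\le\frac{2m\log(d+1)}\eta+2m\eta n+v^\top Z+\max_{u\in\Sw}(-u^\top Z).
\]
Since $\|u\|_2^2\le m$ for all $u\in\Sw$, the expectation of the right-hand side
is at most $4m\sqrt{n\log(d+1)}+\sigma\sqrt{2m\log N}$.

Finally, the sequence $(\Theta_t)$ does not depend on the draws of the actions, so
$\E V_t=\E\,\widehat y(\Theta_t)$. Also, $\Theta_t$ has the law of $L_{t-1}+Z$. By
\eqref{eq:fw}, replacing $y$ with $\widehat y$ adds at most
$\sqrt{mn}\le m\sqrt{n\log(d+1)}$ to the total loss. This proves the bound on
$\E R_n$.
\end{IEEEproof}

\end{document}
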